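# Margin Maximization under Adversarial Failures of the Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal AdaBoost approximates the unknown maximum margin $\varrho^*$ to accuracy $\varepsilon$, provided that every call of the base learner yields an edge of at least $\varrho^*$. We ask how far "every call" can be weakened. An adversary decides which of $T$ calls meet this standard, and we count how many of them have to. If $\varrho^*$ is known, or if no call fails, $O(N\ln(1/\varepsilon))$ successful calls suffice on $N$ examples. We show that this logarithmic rate is lost when neither is the case. For hypotheses with values in $[-1,1]$, fixed $N\ge4$ and $T\ge\varepsilon^{-2}$, the optimal number of successful calls is $\Theta(\varepsilon^{-N/(N+2)})$. For $N\ge50\ln(1/\varepsilon)$ and every $T$, it is $\min\{T,\sqrt{NT},\sqrt N/\varepsilon,1/\varepsilon^2\}$ up to logarithmic factors. The lower bounds apply to every algorithm, randomized or not, that outputs a convex combination of the hypotheses it has received. The second result extends to binary hypotheses once $N$ exceeds a constant times $\ln^2(1/\varepsilon)$.

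## 1 Introduction

A boosting algorithm such as AdaBoost [5] repeatedly hands a weighting of the training examples to a base learner and combines the hypotheses that come back. A single hypothesis is judged by its *edge*, its weighted correlation with the labels. The combination is judged by its smallest *margin* on the sample. Rätsch and Warmuth [16] showed how to come within $\varepsilon$ of the maximum margin $\varrho^*$ with $O(\varepsilon^{-2}\ln N\ln(1/\varepsilon))$ calls. The last factor pays for a binary search for $\varrho^*$, and they later removed it [17]. Lower bounds on the size of the combination [8, 6] show that little more can be gained when $N\gg\varepsilon^{-2}$. At higher accuracy, the center of gravity method [9, 13] needs only $O(N\ln(1/\varepsilon))$ calls, again without knowing $\varrho^*$. It therefore appears that ignorance of $\varrho^*$ costs nothing.

These upper bounds assume that the base learner *always* achieves an edge of at least $\varrho^*$, so that each observed edge is an upper bound on $\varrho^*$. A footnote in [16] remarks that random failures can be accommodated, and indeed one can simply repeat each call. But the failures of a heuristic base learner need not be random. An algorithm that knows $\varrho^*$ can discard them, whatever their pattern. An algorithm that does not know $\varrho^*$ cannot tell which calls have failed.

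We determine what this costs. Let $k^*$ be the least $k$ for which some algorithm reaches margin $\varrho^*-\varepsilon$ whenever at least $k$ of its $T$ calls succeed. For hypotheses with values in $[-1,1]$ and $\varepsilon\le1/2$ we prove

$$k^*=\Theta\big(\varepsilon^{-N/(N+2)}\big)\qquad\text{for fixed }N\ge4\text{ and }T\ge\varepsilon^{-2},\tag{1}$$

$$k^*=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{NT},\ \frac{\sqrt N}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}\Big)\qquad\text{for }N\ge50\ln(1/\varepsilon).\tag{2}$$

The tilde hides powers of $\ln N$ and $\ln(1/\varepsilon)$. By (1), already on four examples the number of successes is exponential in the number of bits of accuracy. With either difficulty removed it is at most linear.

The effect on the *total* number of calls is polynomial. Suppose that a small fraction $p$ of the calls succeeds. If $\varrho^*$ is known or the failures are random, $\tilde O(N/p)$ calls suffice. Otherwise, in the range of (2) and for $\varepsilon\le p/\sqrt N$, the optimal number is $\tilde\Theta(N/p^2)$.

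The lower bounds of [8, 6] cannot give such results. They count the hypotheses in the final combination, and $N+1$ always suffice. Our argument instead forces every algorithm to behave much like LPBoost [3], that is, like Kelley's cutting plane method, which is known to be slow in high dimension [12]. Searching with false answers has been studied for comparisons [18] and for cutting planes [14]. In our setting no answer is false: each is a genuine member of the hypothesis class, and only its quality is in doubt.

Section 2 fixes the model and presents two algorithms. Section 3 proves the lower bounds (Theorems 4 and 5) and the upper bounds (Theorems 7 and 8), and then treats binary hypotheses. Section 4 illustrates the construction on a small example, and Section 5 concludes.

## 2 Boosting with Failures

Throughout, $N\ge2$ and $0<\varepsilon\le1/2$. We identify a hypothesis with the vector $h\in[-1,1]^N$ of its values $y_nh(\mathbf x_n)$. It is *binary* if $h\in\{-1,1\}^N$. A weighting $d$ is a point of the probability simplex $\mathcal P^N$, and the edge of $h$ is $h\cdot d$. For a finite set $G$ of hypotheses, the min-max theorem gives

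$$\varrho(G):=\max_{f\in\operatorname{conv}G}\ \min_n f_n=\min_{d\in\mathcal P^N}\ \max_{h\in G}\ h\cdot d.\tag{3}$$

The maximum margin $\varrho^*$ of a class $H$ is the supremum of $\varrho(G)$ over finite $G\subseteq H$.

A *booster* knows $N$, $\varepsilon$ and $T$, but not $H$. In call $t=1,\dots,T$ it submits a weighting $d^t$ and receives some $h_t\in H$. The base learner may choose $h_t$ by any rule that depends on $d^1,\dots,d^t$. The call *succeeds* if $\gamma_t:=h_t\cdot d^t\ge\varrho^*$. The output is a convex combination of $h_1,\dots,h_T$. We count only calls, so we may take the output to be the best such combination.

We say that *$k$ successes suffice* for a booster if, for every class and base learner, the event

$$\text{at least $k$ calls succeed}\quad\text{and}\quad\varrho(\{h_1,\dots,h_T\})<\varrho^*-\varepsilon\tag{4}$$

has probability at most $1/4$ over the booster's coins. The least $k\ge1$ that suffices for some booster is $k^*=k^*(N,\varepsilon,T)$. Trivially $k^*\le T+1$.

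For deterministic boosters there is an equivalent formulation that does not mention $H$: *the final margin is at least the $k$-th largest observed edge, minus $\varepsilon$.* This clearly excludes (4). Conversely, if it is violated and $\gamma$ is the $k$-th largest edge, then (4) occurs for $H=\{h_1,\dots,h_T,\gamma\mathbf 1\}$. The analyses in [16, 17] compare the margin with the *smallest* edge.

Our first algorithm keeps no upper bound on $\varrho^*$, so no failure can corrupt one. It plays the mean of a density that favors weightings on which all previous hypotheses do badly. The entropy term is taken from regularized boosting [19, 20]. Log-concave densities have been used in a related way for optimization [7] and for corrupted search [14].

---

**Algorithm 1** Centroid Boosting

1. **Input:** $N$, accuracy $\varepsilon$.
2. **Initialize:** $\beta=60N/\varepsilon$, $\kappa=N/\ln N$, $\Delta(d)=\sum_nd_n\ln(Nd_n)$.
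3. **Do for** $t=1,2,\dots$
   - (a) Let $\Gamma_t(d)=\max\{-1,\,h_1\cdot d,\dots,h_{t-1}\cdot d\}$ and $\Phi_t=\beta\Gamma_t+\kappa\Delta$.
   - (b) Let $d^t$ be the mean of the density on $\mathcal P^N$ proportional to $e^{-\Phi_t}$.
   - (c) Submit $d^t$ and receive $h_t$.
4. **Output:** the best convex combination of the hypotheses received.

---

If $T$ is small, the adversary has few failures to spend, and insisting on a guess pays off. Our second algorithm is the binary search of [16], changed so that a guess that looks too high is only suspended and can be taken up again.

Its subroutine is the center of gravity method. This method keeps a region, initially $\mathcal P^N$, and proposes its centroid $d$. When given a hypothesis $h$, it retains the points $d'$ with $h\cdot d'\le h\cdot d$. Put $\Lambda(\varepsilon)=\lceil3N\ln(2/\varepsilon)\rceil$.

---

**Algorithm 2** Patient Search

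1. **Input:** $N$, accuracy $\varepsilon$, number of calls $T$.
2. **Initialize:** $R=\lceil\log_2(4/\varepsilon)\rceil$, $\Lambda=\Lambda(\varepsilon/2)$, $Q=\lceil\sqrt{\Lambda T}\rceil$, $l=0$. Put $\varrho_i=-1+2^{1-R}i$. Each *guess* $i=1,\dots,2^R$ has its own copy of the center of gravity method.
3. **Do for** $t=1,\dots,T$ (with arbitrary calls once $l=2^R$):
   - (a) The *candidates* are, for $r=0,\dots,R$, the least multiple of $2^r$ above $l$. Let $i$ be the largest candidate that is not suspended, or $i=l+1$ if there is none.
   - (b) Submit the weighting proposed by copy $i$ and receive $h_t$.
   - (c) If $\gamma_t\ge\varrho_i$, record a *hit* for $i$ and give $h_t$ to copy $i$. Otherwise record a *miss* for $i$.
   - (d) If $i$ has $\Lambda$ hits, it is *confirmed* and $l:=i$. If $i$ has $Q$ misses, it is *suspended* from now on.
4. **Output:** the best convex combination of the hypotheses received.

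---

## 3 Detailed Analysis

### 3.1 Log-concavity and the easy cases

We use three published facts.

**Theorem 1.**

*(a) [15] A marginal of an integrable log-concave function is log-concave.*

*(b) (Grünbaum's inequality, see [10]) A real random variable $X$ with a log-concave density satisfies $\Pr(X\ge\mathbb EX)\ge1/e$.*

*(c) [2] If the density of $X$ is $e^{-\kappa s^2/2}$ times a log-concave function of $s$, then $\operatorname{Var}X\le1/\kappa$.*

The next lemma is the classical analysis of the center of gravity method [9, 13].

**Lemma 2.** *Suppose that the center of gravity method has been given $\Lambda(\varepsilon)$ hypotheses, each with edge at least $\gamma$ on the weighting then proposed. Then the set $G$ of these hypotheses has $\varrho(G)\ge\gamma-\varepsilon$.*

*Proof.* Suppose not. Then no $h\in G$ is a constant vector, so by Theorem 1(a,b) each step retains at most a fraction $1-1/e$ of the volume. At most a fraction $(\varepsilon/2)^N$ remains at the end.

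Let $d^*$ attain the minimum in (3). On $(1-\frac\varepsilon2)d^*+\frac\varepsilon2\mathcal P^N$, every $h\in G$ has edge at most $\varrho(G)+\varepsilon<\gamma$. This set is therefore never cut, yet its relative volume is $(\varepsilon/2)^{N-1}$. □

Hence $\Lambda(\varepsilon)$ calls suffice if none fails. If $\varrho^*$ is known, $\Lambda(\varepsilon)$ successes suffice, because failed calls can be ignored. Finally, suppose that each call succeeds with probability at least $p$, given the past. Submit each weighting $\lceil p^{-1}\ln(4\Lambda(\varepsilon))\rceil$ times and use the best reply. This reaches margin $\varrho^*-\varepsilon$ with probability at least $3/4$ in $\tilde O(N/p)$ calls.

### 3.2 Replaying a hard problem

The adversary raises the available margin in many small stages. In each stage the booster has to allow for the possibility that $\varrho^*$ is only slightly higher than the margin it has. This forces it to submit weightings of a particular kind. On those weightings it receives hypotheses with a large edge, which turn out to be useless in all later stages. The following structure makes this possible.

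A *key system* with parameters $W\ge1$, $m\ge0$, $0<D\le1$ and $K\ge4$ consists of vectors $q_1,\dots,q_W,a_1,\dots,a_m\in[-1,1]^N$ and weightings $p_{j,\sigma}$, for $1\le j\le W+1$ and $\sigma\in\{-1,1\}^m$, such that

- **(K1)** $q_j\cdot p_{j,\sigma}=0$ for $j\le W$,
- **(K2)** $4D\le q_i\cdot p_{j,\sigma}\le KD(j-i)$ for $i<j$,
- **(K3)** $a_r\cdot p_{j,\sigma}=-2D\sigma_r$ for $r\le m$.

Truncation gives a key system for any smaller $W$. Within a stage we hide $m$ random signs, a standard device in oracle lower bounds [11].

**Lemma 3.** *Suppose that $k$ successes suffice for some booster. If there is a key system with $16K\varepsilon W\le D$ and $W(k+m)\le T$, then $k\ge W(m+1)/8$.*

*Proof.* **The hypotheses.** Draw $\sigma^1,\dots,\sigma^{W+1}\in\{-1,1\}^m$ independently and uniformly. Put $a_{m+1}=0$, $\sigma^j_{m+1}=1$ and $\operatorname{sign}(0)=1$. Let $l_j=2K\varepsilon(j-1)$. For $j\le W$ and $r\le m+1$ define

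$$f_j=l_j\mathbf 1+\frac{2\varepsilon}Dq_j,\qquad g_{j,r}=\frac14\big(2D\mathbf 1-q_j+\sigma^j_ra_r\big).$$

Since $l_{W+1}\le D/8$ and $2\varepsilon\le D/8$, these vectors lie in $[-1,1]^N$.

For $j\le W$, let $G_j$ consist of $f_1,\dots,f_j$, all $g_{i,r}$ with $i<j$, and $g_{j,1},\dots,g_{j,m}$. Let $G_{W+1}$ consist of all the $f$'s and $g$'s. On the weighting $p_{j,\sigma^j}$, the members of $G_j$ have the following edges:

- $f_i$ has edge at most $l_i+2K\varepsilon(j-i)=l_j$;
- $g_{i,r}$ with $i<j$ has edge at most $(2D-4D+2D)/4=0$;
- $g_{j,r}$ with $r\le m$ has edge $(2D-2D)/4=0$.

By (3), $\varrho(G_j)\le l_j$. Define

$$H_j=G_j\cup\{(l_j+2\varepsilon)\mathbf 1\}\quad(j\le W),\qquad H_{W+1}=G_{W+1}\cup\{\tfrac D4\mathbf 1\}.$$

The same weightings show that the maximum margins of these classes are $l_j+2\varepsilon$ and $D/4\ge l_{W+1}+2\varepsilon$, respectively. So on any class $H_j$, a booster that receives only members of $G_j$ misses $\varrho^*$ by at least $2\varepsilon$.

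**The base learner for $H_{W+1}$.** It runs through stages $j=1,\dots,W$. In stage $j$ it answers a weighting $d$ as follows.

- If $q_j\cdot d\ge D$, it returns $f_j$. The edge is at least $l_j+2\varepsilon$. After $k$ such replies the stage ends and is called *abandoned*.
- If $q_j\cdot d<D$, it inspects the previously uninspected signs $\sigma^j_r$ in order of increasing $r$, until one equals $\operatorname{sign}(a_r\cdot d)$. This happens at $r=m+1$ at the latest. It returns $g_{j,r}$, whose edge exceeds $D/4$. If $r=m+1$, the stage ends and is called *completed*.

After stage $W$ it always returns $f_W$. A stage takes at most $k+m$ calls, so all stages end within $T$ calls.

**Few stages are abandoned.** Fix $j\le W$. Consider the base learner that acts as above until it would return $g_{j,m+1}$ or leave stage $j$, and from then on returns $f_j$. It returns only members of $G_j$, so it is a base learner for $H_j$.

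Run the booster against both base learners with the same coins and signs. If stage $j$ is abandoned in the run on $H_{W+1}$, then the run on $H_j$ contains $k$ replies with edge at least $l_j+2\varepsilon$, and (4) occurs there. For each fixed choice of signs this has probability at most $1/4$. Hence each stage of the run on $H_{W+1}$ is completed with probability at least $3/4$.

**Counting successes.** A completed stage inspects $m+1$ signs, so the expected number of inspections is at least $\frac34W(m+1)$. When a sign with $r\le m$ is inspected, it is independent of everything that came before, including the current weighting. So each inspection produces a reply with conditional probability at least $1/2$. The number $X$ of replies of the form $g_{j,r}$ therefore satisfies $\mathbb EX\ge\frac38W(m+1)$.

All these replies are successes for $H_{W+1}$. Thus $X\ge k$ implies (4), and $\Pr(X\ge k)\le1/4$. Since $X\le W(m+1)$, we get $\mathbb EX\le k+\frac14W(m+1)$. The two bounds on $\mathbb EX$ give the claim. □

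### 3.3 Lower bounds

When there are many examples, we build a key system from a code and a Hadamard matrix.

**Theorem 4.** *Let $N\ge50\ln(1/\varepsilon)$ and $B=\min\{T,\varepsilon^{-2}\}$. Then*

$$k^*\ge c\min\{B,\sqrt{NB}\}=c\min\{T,\ \sqrt{NT},\ \sqrt N/\varepsilon,\ 1/\varepsilon^2\}$$

*with $c=2^{-31}$. If $\varepsilon$ is a power of $1/2$, this holds even when only finite classes with entries in $\varepsilon\mathbb Z$ are admitted.*

*Proof.* For $B<2^{26}$ the claim follows from $k^*\ge1$. Otherwise let $m$ be the largest power of $4$ with $m\le\min\{N/4,\,2^{-26}B\}$, and put

$$D=\frac1{32\sqrt m},\qquad K=16,\qquad W_0=\Big\lfloor\frac D{256\varepsilon}\Big\rfloor\ge1,\qquad b=\lceil8\ln(1/\varepsilon)\rceil.$$

By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}\le\varepsilon$ of $\{0,1\}^b$. Since $W_0+1\le1/\varepsilon$, a greedy choice gives words $w^1,\dots,w^{W_0+1}$ with pairwise distances at least $b/4$.

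We use $2b$ *key examples*, indexed by $\{1,\dots,b\}\times\{0,1\}$, and two blocks of $m$ *sign examples*. As $2b+2m<N$, there is also a spare example. Let $q_j$ be $1$ on the key examples $(s,1-w^j_s)$ and $0$ elsewhere. Let $A$ be a Hadamard matrix of order $m$. Let $a_r$ equal row $r$ of $A$ on the first block, its negative on the second block, and $0$ elsewhere.

Given $\sigma$, put $u=-(2D/m)A^\top\sigma$. Then $Au=-2D\sigma$ and $\|u\|_1\le\sqrt m\|u\|_2=2D\sqrt m=1/16$. The weighting $p_{j,\sigma}$ places

- the positive and negative parts of $u$ on the first and second block,
- weight $16D/b$ on each key example $(s,w^j_s)$, in total $16D\le1/2$,
- the remaining weight on the spare example.

(K1) and (K3) hold by construction. For $i\ne j$, the product $q_i\cdot p_{j,\sigma}$ is $16D/b$ times the distance between $w^i$ and $w^j$. It lies in $[4D,16D]$, which gives (K2).

Let $k$ successes suffice. If $k+m>T$, then $k>T/2\ge B/2$ and we are done. Otherwise Lemma 3 applies with $W=\min\{W_0,\lfloor T/(k+m)\rfloor\}\ge1$ and gives $k\ge Wm/8$. In particular $k+m\le9k$.

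If $W=W_0$, then $k\ge2^{-17}\sqrt m/\varepsilon$. If not, then $W\ge T/(18k)$, so $k\ge\sqrt{mT}/12$. In both cases $k\ge2^{-17}\sqrt{mB}$. Since $m\ge2^{-28}\min\{N,B\}$, the bound follows.

Finally, $1/D$ is a power of $2$ and $D\ge256\varepsilon$. So if $\varepsilon$ is a power of $1/2$, all entries of the classes used in Lemma 3 are multiples of $\varepsilon$. □

With few examples there is no room for a code. We place the weightings on nested paraboloids instead. The upper bound in (K2) asks that squared distances grow at most linearly along the sequence, and a space-filling curve provides such an order.

**Theorem 5.** *For every $N\ge4$ there is $c_N>0$ such that $k^*\ge c_N\min\{\varepsilon^{-N/(N+2)},\sqrt T\}$.*

*Proof.* Let $M$ be the largest power of $2$ with $20480N^2\varepsilon M^{N+2}\le1$. We may assume $M\ge2$, since otherwise $\varepsilon$ is bounded below in terms of $N$ and $k^*\ge1$ suffices. Put $r=N-2\ge2$.

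The discrete Hilbert curve (see [1]) lists $\{0,\dots,M-1\}^r$ so that consecutive points are neighbors and each aligned run of $2^{rs}$ points fills a cube of side $2^s$. Take two points whose positions in the list differ by $u\ge1$, and let $s\ge0$ be minimal with $u\le2^{rs}$. The points lie in the same run or in consecutive runs. Each of their coordinates thus differs by at most $2^{s+1}\le4u^{1/r}$. Since $r\ge2$, their squared Euclidean distance is at most $16ru$.

Scale this list by $1/M$ and traverse it $M^2$ times, alternately forwards and backwards. This gives points $z_1,\dots,z_{M^N}\in[0,1]^r$. Put $v_j=s/M^2$ if $z_j$ belongs to traversal number $s\in\{0,\dots,M^2-1\}$. For $i<j$ we then have

$$\frac1{M^2}\le\|z_i-z_j\|^2+v_j-v_i\le\frac{16N(j-i)}{M^2}.\tag{5}$$

We take $m=0$. Let the first $N-1$ coordinates of $p_j$ be $(z_j,\ \|z_j\|^2+v_j)/(2N)$. They sum to less than $1$, and the last coordinate takes the rest. Define $q_i$ by requiring, for all $d\in\mathcal P^N$,

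$$q_i\cdot d=\frac1{5N}\Big(2Nd_{N-1}-4N\sum_{n\le r}z_{i,n}d_n+\|z_i\|^2-v_i\Big).$$

Evaluating at the vertices shows that $q_i\in[-1,1]^N$. Moreover,

$$q_i\cdot p_j=\frac{\|z_i-z_j\|^2+v_j-v_i}{5N}.$$

By (5), this is a key system with $W_0=M^N-1$, $D=1/(20NM^2)$ and $K=64N$. The choice of $M$ ensures $16K\varepsilon W_0\le D$.

Let $k=k^*$. We may assume $k\le T$. Lemma 3 gives $k\ge\frac18\min\{W_0,\lfloor T/k\rfloor\}$. Since $W_0$ is at least $\varepsilon^{-N/(N+2)}$ times a positive constant depending on $N$, the claim follows. □

### 3.4 Convergence of Centroid Boosting

Let $\hat\varrho_t=\min_d\Gamma_t(d)$. For $t\ge2$ this is, by (3), the margin available before call $t$. Let $\nu$ be the uniform probability measure on $\mathcal P^N$ and put

$$\Psi_t=-\ln\int e^{-\Phi_t}\,d\nu.$$

No reply can decrease this potential. We show that a reply whose edge is well above the current margin increases it substantially.

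**Lemma 6.** *Let $\xi=3N+N\ln(60/\varepsilon)$. For every $t$:*

*(a) $\beta\hat\varrho_t\le\Psi_t\le\beta\hat\varrho_t+\xi$.*

*(b) $\Gamma_t(d^t)\le\hat\varrho_t+\varepsilon/20$.*

*(c) If $x:=\gamma_t-\hat\varrho_t>\varepsilon$, then $\Psi_{t+1}-\Psi_t\ge\frac15\max\{1,\kappa x^2\}$.*

*Proof.* We drop the index $t$ where possible. Expectations refer to a point $d$ drawn from the density in step 3(b). Note that $0\le\kappa\Delta\le N$.

(a) The lower bound holds because $\Phi\ge\beta\hat\varrho$. For the upper bound, shrink $\mathcal P^N$ by the factor $\varepsilon/60$ towards a minimizer of $\Gamma$. The resulting set has measure $(\varepsilon/60)^{N-1}$. On it $\Gamma\le\hat\varrho+\varepsilon/30$, and hence $\Phi\le\beta\hat\varrho+3N$.

(b) Let $\Phi_0=\min\Phi$ and $0\le\lambda\le1/2$. Shrinking by the factor $1-\lambda$ towards a minimizer of $\Phi$ and using convexity gives

$$\int e^{-(\Phi-\Phi_0)}d\nu\ge(1-\lambda)^{N-1}\int e^{-(1-\lambda)(\Phi-\Phi_0)}d\nu.$$

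Thus $\mathbb Ee^{\lambda(\Phi-\Phi_0)}\le(1-\lambda)^{-N}\le e^{2\lambda N}$. Since $\Phi_0\le\beta\hat\varrho+N$, we have $\beta(\Gamma-\hat\varrho)\le\Phi-\Phi_0+N$. Therefore

$$\mathbb E\,e^{\lambda\beta(\Gamma-\hat\varrho)}\le e^{3\lambda N}.\tag{6}$$

By Jensen's inequality, $\mathbb E(\Gamma-\hat\varrho)\le3N/\beta=\varepsilon/20$. Convexity of $\Gamma$ now gives (b).

(c) By the definition of $\Gamma_{t+1}$,

$$e^{\Psi_t-\Psi_{t+1}}=\mathbb E\,e^{-\beta\max\{0,\ h\cdot d-\Gamma(d)\}}.\tag{7}$$

By Theorem 1(a,b), $h\cdot d\ge\gamma$ with probability at least $1/e$. By Markov's inequality, $\Gamma(d)\ge\hat\varrho+\varepsilon/2$ with probability at most $1/10$. So $h\cdot d-\Gamma(d)>\varepsilon/2$ with probability at least $1/4$. Hence (7) is at most $\frac34+\frac14e^{-30N}<e^{-1/5}$.

For the second bound, observe that $\Delta(d)-\frac12(h\cdot d)^2$ is convex on $\mathcal P^N$. Indeed, in the interior and for any direction $v$,

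$$\sum_nv_n^2/d_n\ge\|v\|_1^2\ge(h\cdot v)^2.$$

By Theorem 1(a,c), $h\cdot d$ therefore has variance at most $1/\kappa$ under the density proportional to $e^{-\Phi(d)-\tau h\cdot d}$, for every real $\tau$. (For constant $h$ this is trivial.) This variance is the second derivative of $\tau\mapsto\ln\mathbb Ee^{-\tau h\cdot d}$, so

$$\mathbb E\,e^{-\tau(h\cdot d-\gamma)}\le e^{\tau^2/(2\kappa)}.\tag{8}$$

Now take $\tau=\kappa x/2$. Since $x\le2$, we have $\tau\le\beta/4$. Apply Cauchy–Schwarz, then (6) with $\lambda=2\tau/\beta$ and (8) with $2\tau$. This bounds (7) by

$$\mathbb Ee^{-\tau(h\cdot d-\Gamma)}\le\Big(\mathbb Ee^{2\tau(\Gamma-\hat\varrho)}\ \mathbb Ee^{-2\tau(h\cdot d-\hat\varrho)}\Big)^{1/2}\le\exp\Big(\frac{\tau\varepsilon}{20}-\tau x+\frac{\tau^2}\kappa\Big)\le e^{-9\kappa x^2/40}.\qquad\square$$

**Theorem 7.** *There are an absolute constant $C$ and constants $C_N$ such that, whatever the number of failures, Algorithm 1 has margin at least $\varrho^*-\varepsilon$ once the number of successes exceeds any one of*

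$$\text{(i)}\ \ C\Big(\frac{\sqrt{N\ln N}}\varepsilon+N\ln\frac1\varepsilon\Big),\qquad\text{(ii)}\ \ C\,\frac{\ln N\,\ln(1/\varepsilon)}{\varepsilon^2},\qquad\text{(iii)}\ \ C_N\,\varepsilon^{-N/(N+2)}.$$

*Proof.* Suppose that the margin after $T$ calls is below $\varrho^*-\varepsilon$. Then the *gap* $\varrho^*-\hat\varrho_t$ of every call exceeds $\varepsilon$. Let $S(u,v)$ be the number of successes with gap in $(u,v]$.

By Lemma 6(a), the potential is at least $\beta(\varrho^*-v)$ at the first of these successes and never exceeds $\beta\varrho^*+\xi$. At a success, $\gamma_t-\hat\varrho_t$ is at least the gap. So Lemma 6(c) gives

$$S(u,v)\le\frac{5(\beta v+\xi)}{\max\{1,\kappa u^2\}}.$$

Applying this to $(0,u]$, and summing it over the intervals $(2^iu,2^{i+1}u]$, we get for all $u>0$

$$S(0,u)\le5(\beta u+\xi),\qquad S(u,\infty)\le\frac{20\beta u+7\xi}{\kappa u^2}.\tag{9}$$

Adding the two bounds at $u=\kappa^{-1/2}$ yields (i). The second bound at $u=\varepsilon$ yields (ii).

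For (iii) we pack spherical caps, as in Dudley's work on convex sets [4]. Put $u=\varepsilon^{2/(N+2)}\ge\varepsilon$. Let $s<t$ be successes with gap above $u$. By Lemma 6(b),

$$h_s\cdot d^t\le\Gamma_t(d^t)\le\varrho^*-u+\varepsilon/20\le h_s\cdot d^s-u/2.$$

Let $n_s$ be the normalized projection of $h_s$ onto the vectors with coordinate sum zero. Then $n_s\cdot(d^s-d^t)\ge\eta:=u/(2\sqrt N)$.

To each such success $s$ except the last, assign the cap

$$\{z:\ \|z-d^s\|_2\le1,\ \ n_s\cdot(z-d^s)>1-\eta\}$$

in the affine hull of $\mathcal P^N$. It avoids the unit ball around $d^t$ for each later such success $t$, so the caps are disjoint. In dimension $N-1$, each cap has volume at least $\eta^{N/2}$ times a positive constant depending on $N$. All caps lie in a ball of radius $2$. Hence, for fixed $N$,

$$S(u,\infty)=O(u^{-N/2})=O(\varepsilon^{-N/(N+2)}).$$

By (9), $S(0,u)=O(u/\varepsilon+\ln(1/\varepsilon))$, which is of the same order. □

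Theorem 5 and part (iii) prove (1).

### 3.5 Convergence of Patient Search

**Theorem 8.** *Algorithm 2 has margin at least $\varrho^*-\varepsilon$ if the number of successes exceeds*

$$5(R+1)\sqrt{\Lambda T}=O\big(\sqrt{NT}\,\ln^{3/2}(1/\varepsilon)\big).$$

*Proof.* For $T<\Lambda$ the statement is vacuous, so let $T\ge\Lambda$. Suppose that the final margin is below $\varrho^*-\varepsilon$. Let $i^*\in\{0,\dots,2^R\}$ be largest with $\varrho_{i^*}\le\varrho^*$. By Lemma 2, the margin is at least $\varrho_l-\varepsilon/2$. The guesses are at most $\varepsilon/2$ apart, so $l<i^*$ throughout the run. Every success is a hit or a miss, and we count the two kinds separately.

A successful miss occurs at a guess $i>i^*$. Then $i\ne l+1$, so $i$ is not yet suspended. Also, $i$ is the least multiple of some $2^r$ above $l$, and hence the least one above $i^*$. There are at most $R+1$ such guesses. So there are at most $(R+1)Q$ successful misses.

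Each guess receives at most $\Lambda$ hits, so it remains to count the guesses used. Divide the run into *spells*, each ending when a guess is confirmed or becomes suspended. A spell uses a single guess. At most $T/Q$ guesses are ever suspended. Thus at most $2T/Q$ spells end with a suspension or with the confirmation of a suspended guess. Call the other finished spells *clean*.

The *level* of $i$ is the exponent of the largest power of $2$ that divides it. Suppose that a clean spell confirms $i$, of level $s$. Since $i<i^*\le2^R$, we have $s<R$. During the spell all candidates above $i$ were suspended, and $(l,i]$ contained no multiple of $2^{s+1}$. The candidates after the spell are therefore:

- the numbers $i+2^r$ with $r<s$, whose levels are below $s$;
- the least multiples of $2^r$ above $i$ with $r>s$, among them $i+2^s$. These were candidates before and are suspended.

So levels decrease strictly along consecutive clean spells, and at most $R$ clean spells occur in a row. Counting suspended guesses, clean spells and a possible unfinished spell, the number of guesses used is at most

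$$T/Q+R(2T/Q+1)+1\le(R+1)(2T/Q+1).$$

Altogether there are at most $(R+1)(Q+2\Lambda T/Q+\Lambda)\le5(R+1)\sqrt{\Lambda T}$ successes. □

Theorems 4, 7 and 8, together with $k^*\le T+1$, prove (2). Here we use that the term $\sqrt N/\varepsilon$ attains the minimum only when $N\le\varepsilon^{-2}$, and then $N\le\sqrt N/\varepsilon$.

We can now read off the total number of calls needed when a fraction $p$ of them is promised to succeed.

**Corollary 9.** *Let $N\ge50\ln(1/\varepsilon)$ and $0<p<c$, with $c$ from Theorem 4. The least $T$ with $k^*(N,\varepsilon,T)\le pT$ is*

$$\tilde\Theta\Big(\min\Big\{\frac N{p^2},\ \frac{\sqrt N}{p\varepsilon},\ \frac1{p\varepsilon^2}\Big\}\Big).$$

*Proof.* If $k^*\le pT<cT$, then by Theorem 4 one of $\sqrt{NT}$, $\sqrt N/\varepsilon$ and $1/\varepsilon^2$ is at most $pT/c$. This gives the lower bound. For the upper bound, choose $T$ so that $pT$ exceeds the bound of Theorem 7 or Theorem 8 by at least one. □

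### 3.6 Binary Hypothesis Spaces

The upper bounds hold for all classes, finite or infinite. The lower bounds use hypotheses with very small real values. We now remove this feature from Theorem 4, at the price of a logarithmic factor in $N$.

**Lemma 10.** *Let $N\ge6(J+1)N'$. Suppose that $k$ successes suffice at accuracy $\varepsilon$ for binary classes on $N$ examples. Then, for the same $T$, they suffice at accuracy $3\varepsilon$ for classes on $N'$ examples with entries in $2^{-J}\mathbb Z\cap[-1,1]$.*

*Proof.* Put $\omega_s=2^{-s}$ for $s\le J$ and $\omega_{J+1}=2^{-J}$. These weights sum to $1$. Given an entry $v$, let $c_0=0$. For $1\le s\le J$, let $c_s$ be an unbiased random rounding of $(2^s-1)v$ to an adjacent integer. Define the integers

$$z_s=c_s-2c_{s-1}\quad(s\le J),\qquad z_{J+1}=2^Jv-c_J.$$

Then $\mathbb Ez_s=v$ and $|z_s-v|<3$, so $|z_s|\le3$. Moreover, $\sum_s\omega_sz_s=v$ always, by telescoping. Represent each $z_s$ by six signs with sum $2z_s$, in uniformly random order, and give each of these signs the weight $\omega_s/6$.

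Doing this for every entry of $h$ gives a random binary vector with one block of coordinates for each original example $n$. Any further coordinates duplicate an existing one, join its block and get weight zero. The vector has two properties:

1. Every coordinate in block $n$ has expectation $h_n/3$.
2. The weighted average over block $n$ always equals $h_n/3$.

For a set $G$ of original hypotheses, let $\hat G$ contain all possible outcomes for all $h\in G$. Property 1 gives $\varrho(\hat G)\ge\varrho(G)/3$. Property 2 and (3) give the reverse inequality.

Now simulate the booster for binary classes. When it submits $d$, submit the vector $\bar d$ of block sums and receive $h$. By property 1, some outcome for $h$ has edge at least $h\cdot\bar d/3$ on $d$. Pass this outcome on.

The simulated booster thus faces a base learner for $\hat H$, and every success for $H$ is a success for $\hat H$. If we have received $G$, it has received a subset of $\hat G$. So whenever (4) occurs for us at accuracy $3\varepsilon$, it occurs for the simulated booster at accuracy $\varepsilon$. □

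**Corollary 11.** *There are absolute constants $c',C'>0$ with the following property. Let $\varepsilon\le1/12$, $N\ge C'\ln^2(1/\varepsilon)$ and $B=\min\{T,\varepsilon^{-2}\}$. If $k$ successes suffice for binary classes, then*

$$k\ge c'\min\Big\{B,\ \sqrt{NB/\ln(1/\varepsilon)}\Big\}.$$

*Proof.* Choose $J$ with $2^{-J}\in[3\varepsilon,6\varepsilon)$ and put $N'=\lfloor N/(6J+6)\rfloor$. For large $C'$ we have $N'\ge50\ln2^J$. Apply Lemma 10, and then Theorem 4 on $N'$ examples with accuracy $2^{-J}$. □

For $\varepsilon>1/12$ the quantity $B$ is bounded, so the same bound holds trivially after decreasing $c'$.

## 4 An Illustration

The simplest key system shows the booster's dilemma. Take $N=W+1$ and $m=0$. Let $p_j$ be the $j$-th unit vector and $q_j=\mathbf 1-p_j$, so that $D=1/4$ and $K=4$. Assume $\varepsilon\le1/(256W)$.

In stage $j$, as long as the booster puts weight at most $3/4$ on example $j$, it receives the same hypothesis again and again. This hypothesis has value $l_j$ on example $j$ and $l_j+8\varepsilon$ elsewhere. The booster cannot dismiss these replies as failures, because $\varrho^*$ might be $l_j+2\varepsilon$. So it has to concentrate its weight on example $j$. It then receives the hypothesis with value $1/8$ on that example and $-1/8$ elsewhere. If $\varrho^*=1/16$, this counts as a success, but it is of no use in later stages.

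Here each example supports one stage. Theorem 4 packs exponentially many stages into the same number of examples, and for $N\le B$ makes each completed stage cost on the order of $N$ successes. Table 1 summarizes the outcome.

| Setting | $\varrho^*$ known, or no failures | $\varrho^*$ unknown, adversarial failures |
|---|---|---|
| real-valued, fixed $N\ge4$ | $O(\ln(1/\varepsilon))$ | $\Theta(\varepsilon^{-N/(N+2)})$ |
| real-valued, $50\ln(1/\varepsilon)\le N\le\varepsilon^{-2}$ | $O(N\ln(1/\varepsilon))$ | $\tilde\Theta(\sqrt N/\varepsilon)$ |
| binary, $\varepsilon=e^{-\sqrt{N/C'}}$ | $O(N^{3/2})$ | $2^{\Theta(\sqrt N)}$ |

**Table 1** Number of successful calls needed for accuracy $\varepsilon$ when $T\ge\varepsilon^{-2}$.

## 5 Conclusion

We studied how far one can relax the assumption in [16] that every call achieves edge $\varrho^*$. The bound $O(\varepsilon^{-2}\ln N\ln(1/\varepsilon))$ of Marginal AdaBoost can be kept, as a bound on successful calls, under any number of adversarial failures. The logarithmic rate available with a reliable base learner cannot be kept by any booster, even on four examples, although knowledge of $\varrho^*$ restores it.

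For real-valued hypotheses and $T\ge\varepsilon^{-2}$, our bounds match up to constants for fixed $N\ge4$. They match up to a factor $O(\sqrt{\ln N})$ when $N\ge50\ln(1/\varepsilon)$ and $\varepsilon\le(N\ln N)^{-1/2}$. We have not removed this factor, determined the rate for $N<4$, or studied the running time of the two algorithms.

## References

[1] J. Alber and R. Niedermeier. On multidimensional curves with Hilbert property. *Theory of Computing Systems*, 33:295–312, 2000.

[2] H.J. Brascamp and E.H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[3] A. Demiriz, K.P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46:225–254, 2002.

[4] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

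[5] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[6] A. Grønlund, K.G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *Proc. ICML*, 2019. arXiv:1901.10789.

[7] A.T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2):253–266, 2006.

[8] P. Klein and N.E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. In *Proc. IPCO*, 1999. arXiv:cs/0205046.

[9] A.Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

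[11] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[13] D.J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398, 1965.

[14] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *Proc. COLT*, 2022.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[16] G. Rätsch and M.K. Warmuth. Marginal boosting. NeuroCOLT2 Technical Report NC2-TR-2001-097, 2001.

[17] G. Rätsch and M.K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[18] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3):396–404, 1980.

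[19] S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. In *Proc. COLT*, 2008.

[20] M.K. Warmuth, K.A. Glocer, and S.V.N. Vishwanathan. Entropy regularized LPBoost. In *Proc. ALT*, 2008.
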